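# A Short Proof of the Downcoding Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen proved that every minimal hierarchical $k$-anonymizer is vulnerable to *downcoding*: for some data distribution and hierarchy, an attacker can undo generalization using only the published table. The result consists of two theorems, each with its own construction and a proof in high dimension.

We derive both theorems from one short argument. It uses minimality once, and its only probability estimate is the birthday bound. It holds for every $k$ and every number of attributes.

Two supplements, which the main proof does not need, cover the other features of Cohen's attacks. The first attacks clustered data under an ordinary binary hierarchy. The second recovers the whole dataset under any hierarchy, and implies Cohen's two predicate singling-out theorems.

## 1 Introduction

A table is $k$-anonymous if each of its rows appears at least $k$ times [9]. A common way to get there is to replace values by coarser ones from a fixed hierarchy. To keep the table useful, one would like to coarsen as little as possible.

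Cohen [3] showed that this economy can be turned against the data. An attacker who knows that no entry could have been made finer learns something about the values behind the entries. Cohen's main result, Theorems 4.2 and 4.3 of [3], says that this can be enough to refine the table, whichever minimal algorithm produced it.

**Motivation.** These theorems are part of a continuing debate about $k$-anonymity [2, 6], so it helps to have a proof that can be checked at a glance. The original proofs take more work. The first locates clusters with exactly one outlier, using a Poisson approximation, McDiarmid's inequality and Chernoff bounds. The second uses sparse random records. It needs every record to leave a trace in the output, which calls for control over the sizes and contents of the groups that the anonymizer might form.

**Contributions.** We observe that a record can be refined without leaving any trace. Suppose that the records are totally ordered, and that the anonymizer can report only upper bounds. By minimality, each group's bound is its largest record. That record is exposed, *and every other record in the group is now known to lie strictly below the bound*. So every entry of the table can be refined, however the groups were chosen.

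This observation proves Theorem 4.1, and both of Cohen's downcoding theorems follow by choosing one parameter. The complete argument is in Section 4.5.

Cohen's constructions have virtues beyond their formal statements. One uses natural data and a domain of modest size, and both lead to predicate singling-out (PSO) attacks. Theorems 4.5 and 5.1 show that these conclusions also have short proofs.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 states and proves the downcoding theorems. Section 5 treats exact recovery and singling out. Section 6 concludes. The appendices discuss row order and prove the two supplements.

## 2 Related Work

Samarati and Sweeney introduced $k$-anonymity [9], and Samarati studied minimal generalizations [8]. Wong et al. [10] and Cormode et al. [5] showed how minimality can reveal sensitive attributes.

The closest work is Cohen's [3]. We take from it the model, the hierarchy of nested intervals (Figure 5 there), and the fact that a minimal anonymizer for this hierarchy publishes column maxima (Claim B.3 there). The argument that splits large groups, used in our appendix, is also from that claim. Earlier, Cohen and Nissim [4, arXiv version, §6.2] noted that the endpoints published by a particular interval-based anonymizer are actual records. Our contribution to the main proof is to pair Cohen's hierarchy with totally ordered data and to refine the records that are *not* maxima. We reprove everything we use. We know of no other proof of the two theorems.

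Chhillar et al. [2] attack the local recoding algorithm of the ARX package by inferring which subintervals must contain records. Theorem 4.5 makes a simple inference of that kind against all minimal algorithms.

Theorem 5.1 borrows from group testing. It uses a random version of the superimposed codes of Kautz and Singleton [7], with the standard decoder known as COMP (see [1]).

## 3 Preliminaries

### 3.1 Notation

For integers, $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. A function of $N$ is *negligible*, written $\mathrm{negl}(N)$, if it is $N^{-\omega(1)}$.

A *record* is a point $\mathbf x\in\mathcal U^D$, where $\mathcal U$ is the attribute domain. A *dataset* is a tuple $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, and $x_{n,d}$ is attribute $d$ of record $n$. A *generalized record* $\mathbf y=(y_1,\dots,y_D)$ is a product of subsets of $\mathcal U$. We identify a record with the corresponding product of singletons.

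For tuples of $N$ generalized records, $\mathbf Z\preceq\mathbf Y$ means that $\mathbf z_n\subseteq\mathbf y_n$ for all $n$. We then say that $\mathbf Z$ *refines* $\mathbf Y$ and that $\mathbf Y$ *generalizes* $\mathbf Z$. If also $\mathbf Z\ne\mathbf Y$, we write $\mathbf Z\prec\mathbf Y$.

### 3.2 Minimal hierarchical $k$-anonymity

We follow [3], with every attribute treated as a quasi-identifier. Throughout, $2\le k\le N$.

A *hierarchy* $H$ is a rooted tree whose nodes carry subsets of $\mathcal U$, called *labels*. The root is $\mathcal U$, each level is a partition strictly refining the one above, and the leaves are the singletons. In particular, any two labels are nested or disjoint. A table $\mathbf Y$ *respects* $H$ if all its entries are labels.

A *class* of $\mathbf Y$ is a maximal set $C\subseteq[N]$ of rows with the same generalized record. The *records of $C$* are the $\mathbf x_n$ with $n\in C$. The table is *$k$-anonymous* if every class has at least $k$ rows.

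**Definition 3.1.** $\mathbf Y$ is *minimal* for $\mathbf X$ if it is $k$-anonymous, respects $H$ and generalizes $\mathbf X$, and no $\mathbf Y'\prec\mathbf Y$ has all three properties. A *minimal hierarchical $k$-anonymizer* is an algorithm $M$ whose output $M(\mathbf X,H)$ is always minimal for $\mathbf X$.

## 4 Downcoding attacks

### 4.1 Overview

Each record holds one random number, repeated in every attribute. The hierarchy lets the anonymizer either reveal a value or say "at most $m$". If the numbers are distinct, every class must use the second option, and minimality makes $m$ the largest number in the class. The attacker replaces one copy of "at most $m$" by "exactly $m$", and all other copies by "at most $m-1$".

### 4.2 Definition

**Definition 4.1** ([3]). A *downcoding* of $\mathbf Y$ is a table $\mathbf Z$ that respects $H$ and satisfies $\mathbf X\preceq\mathbf Z\prec\mathbf Y$. It has *parameters* $(\Delta_N,\Delta_D)$ if at least $\Delta_N$ rows change, and each changed row is strictly refined in at least $\Delta_D$ attributes.

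The attacker $\mathsf A$ may depend on the data distribution $U$ and on $H$, but not on $M$. Sample $\mathbf X\sim U^N$, $\mathbf Y\gets M(\mathbf X,H)$ and $\mathbf Z\gets\mathsf A(\mathbf Y)$. Then $\daleth(\Delta_N,\Delta_D)$ denotes the probability that $\mathbf Z$ is a downcoding with parameters $(\Delta_N,\Delta_D)$.

Rows within a class are identical, so $\mathbf X\preceq\mathbf Z$ is required only after reordering $\mathbf Z$ within each class. Both of Cohen's proofs use this convention (see also footnote 4 of [3]). Appendix A shows that neither theorem could hold without it.

### 4.3 Minimal $k$-anonymizers enable downcoding attacks

**Theorem 4.1.** *Let $2\le k\le N$ and $D,T\ge1$. There are a distribution $U$ over $[0,T]^D$, a hierarchy $H$ and a linear-time attacker such that, for every minimal hierarchical $k$-anonymizer,*
$$\daleth(N,D)\ \ge\ 1-\binom N2\frac1{T+1}.$$

The next two statements are Cohen's theorems, with the same numbering as in [3].

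**Corollary 4.2.** *Let $k\ge2$ and $D=\omega(\log N)$. There are a distribution over $\mathbb R^D$ and a hierarchy for which every minimal hierarchical $k$-anonymizer admits an attack with $\daleth(\Omega(N),3D/8)>1-\mathrm{negl}(N)$.*

**Corollary 4.3.** *Fix $k\ge2$ and $\alpha>0$, and let $D=\omega(\log N)$ and $T=\lceil N^2/\alpha\rceil$. There are a distribution over $[0,T]^D$ and a hierarchy for which every minimal hierarchical $k$-anonymizer admits an attack with $\daleth(N,D)>1-\alpha$. The same holds for $k=N$ and $D=\omega(N\log N)$.*

Theorem 4.1 gives more than either corollary asks. The first holds with parameters $(N,D)$, and the second holds for all $k$ and $D$.

The new proof also settles a detail in the original proof of Theorem 4.3. There, a column in which a whole class is zero is published as $\{0\}$ and cannot be strictly refined. For $k=N$, each column is of this kind with probability at least $1/2$. That construction therefore does not attain $\Delta_D=D$ as literally defined. Ours does.

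### 4.4 Example: Six records

Let $k=3$ and $D=1$. The middle row below is a minimal anonymization of the top row. The bottom row is the attacker's output, suitably ordered.

| | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathbf X$ | $2$ | $4$ | $7$ | $9$ | $11$ | $15$ |
| $\mathbf Y$ | $[0,7]$ | $[0,7]$ | $[0,7]$ | $[0,15]$ | $[0,15]$ | $[0,15]$ |
| $\mathbf Z$ | $[0,6]$ | $[0,6]$ | $\{7\}$ | $[0,14]$ | $[0,14]$ | $\{15\}$ |

The general attacker is as follows.

> **Algorithm 1.** For each class of $\mathbf Y$ whose generalized record is $[0,m]^D$ with $m\ge1$, replace one of its rows by $\{m\}^D$ and all its other rows by $[0,m-1]^D$. Leave any other class unchanged.

### 4.5 Proofs

**Claim 4.4.** *Let $\mathbf Y$ be minimal for $\mathbf X$, and let $C$ be a class with generalized record $\mathbf y$. Then $y_d$ is the smallest label containing $\{x_{n,d}:n\in C\}$.*

*Proof.* The labels containing these values are nested, and $y_d$ is one of them. If there were a smaller one, we could write it in place of $y_d$ in every row of $C$. Identical rows would stay identical, so the new table would be $k$-anonymous. It would also respect $H$, generalize $\mathbf X$ and strictly refine $\mathbf Y$, contradicting minimality. ∎

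*Proof of Theorem 4.1.* Let $U$ output $(t,\dots,t)$ for a uniform $t\in[0,T]$. Let $H$ be the hierarchy in which each $[0,m]$, for $1\le m\le T$, splits into $[0,m-1]$ and $\{m\}$. Singletons are carried down to the last level.

The $N$ sampled numbers are distinct except with probability at most $\binom N2/(T+1)$. Assume that they are distinct. Fix a class, and let $m$ be its largest number.

The class has at least two rows, so it also contains a number below $m$. Hence $m\ge1$, and the smallest label containing the numbers of the class is $[0,m]$. By Claim 4.4, its generalized record is $[0,m]^D$.

Exactly one record of the class lies in $\{m\}^D$, and all the others lie in $[0,m-1]^D$. So the rows written by Algorithm 1 generalize the records of the class. Both $\{m\}$ and $[0,m-1]$ are labels strictly contained in $[0,m]$, so all $D$ attributes of each of these rows are strictly refined. This holds for every class. ∎

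*Proof of Corollary 4.2.* Take $T=2^D$. The failure probability is below $N^22^{-D}$, which is negligible, and $[0,T]^D\subset\mathbb R^D$. (If the hierarchy is to cover all of $\mathbb R$, add a root whose children are $[0,T]$ and the remaining singletons. The proof is unaffected.) ∎

*Proof of Corollary 4.3.* The failure probability is below $N^2/(2T)\le\alpha/2$, whatever $k$ and $D$ are. ∎

This completes the proof of the main result.

### 4.6 Clustered data

Cohen values Theorem 4.2 of [3] in part because its data and hierarchy are natural, and because its domain need not grow as the failure probability shrinks. A variant of Algorithm 1 keeps both features.

Suppose that $\mathcal U$ is partitioned into labels called *cells*. Call $H$ *binary above the cells* if every label that is a union of two or more cells splits into two labels that are unions of cells. We call these two labels its *halves*.

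**Theorem 4.5.** *Let $H$ be binary above $T\ge256N$ cells. Let $U$ choose a cell uniformly and then sample, in any way, a record with all attributes in that cell. There is an attacker such that, for every minimal hierarchical $k$-anonymizer, $\daleth(N/(2k),D)\ge1-2^{-N}$.*

For example, let $T$ be a power of two, let the cells be the unit subintervals of the real interval $[0,T)$, and generalize by dropping binary digits. Each record can be the midpoint of its cell plus independent Gaussian noise in each attribute, truncated to the cell. The proof is in Appendix B.

## 5 Predicate singling-out attacks

### 5.1 Background on PSO attacks

A predicate on records *isolates* in $\mathbf X$ if exactly one row satisfies it. Its *weight* is the probability that a fresh sample from $U$ satisfies it. Cohen and Nissim [4] proposed isolation by a predicate of negligible weight as a test of the GDPR's notion of singling out.

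**Definition 5.1** ([3]). $M$ enables an *$(\alpha,L)$-compound PSO attack* if there are a distribution $U$ and an attacker with the following property. Given $M(\mathbf X,H)$ for $\mathbf X\sim U^N$, with probability at least $1-\alpha$ the attacker outputs at least $L$ predicates that each isolate in $\mathbf X$ and have negligible weight, and whose pairwise conjunctions have weight zero.

### 5.2 Exact recovery

Algorithm 1 refines every entry, but it recovers only one record per class exactly. A different distribution gives exact recovery of all records.

**Theorem 5.1.** *Let $k$ be constant and $D=\omega(\log N)$, or let $k=N$ and $D=\omega(N\log N)$. There are a distribution $U$ over $\{0,1\}^D$, giving each point negligible probability, and an attacker with the following property. For every hierarchy on a domain containing $0$ and $1$, and every minimal hierarchical $k$-anonymizer, with probability $1-\mathrm{negl}(N)$ the records of $\mathbf X$ are distinct and the attacker outputs exactly the set of these records.*

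The distribution is uniform over a random code, and the attacker lists the codewords consistent with the published rows. The proof is in Appendix B.

**Corollary 5.2.** *For these parameters and hierarchies, every minimal hierarchical $k$-anonymizer enables a $(\mathrm{negl}(N),N)$-compound PSO attack.*

*Proof.* For each recovered record $\mathbf c$, output the predicate "$\mathbf x=\mathbf c$". These $N$ predicates are disjoint, isolate, and have negligible weight. ∎

This implies Theorem 5.1 of [3], which asserts a $(\mathrm{negl}(N),\Omega(N))$ attack over $\mathbb R^D$. It also implies Theorem 5.2 of [3], which asserts an $(\alpha,N)$ attack over $[0,T]^D$ for constant $\alpha$.

There is a tradeoff. This attacker scans a code of superpolynomial size. Definition 5.1 permits that, but Cohen's PSO attackers are efficient, as are both attackers of Section 4.

## 6 Conclusions

Cohen's downcoding theorems need neither high dimension nor concentration of measure. They follow because a tight upper bound on distinct values is attained exactly once.

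The short proof also shows what the parameters $\Delta_N$ and $\Delta_D$ measure. They count refined entries, and removing a single candidate value counts as a refinement. Theorem 5.1 shows that the vulnerability persists under the stricter standard of exact recovery. Like the original results, ours assume minimality and a suitable distribution. Cohen's question of which distributions permit downcoding remains open.

## References

[1] M. Aldridge, O. Johnson and J. Scarlett. Group testing: An information theory perspective. *Foundations and Trends in Communications and Information Theory* 15(3–4):196–392, 2019.

[2] S. Chhillar, M. K. Righi, R. E. Sutter and E. M. Kornaropoulos. Exposing privacy risks in anonymizing clinical data: Combinatorial refinement attacks on $k$-anonymity without auxiliary information. arXiv:2509.03350, 2025.

[3] A. Cohen. Attacks on deidentification's defenses. *31st USENIX Security Symposium*, 2022. arXiv:2202.13470.

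[4] A. Cohen and K. Nissim. Towards formalizing the GDPR's notion of singling out. *PNAS* 117(15):8344–8352, 2020. arXiv:1904.06009.

[5] G. Cormode, D. Srivastava, N. Li and T. Li. Minimizing minimality and maximizing utility: Analyzing method-based attacks on anonymized data. *PVLDB* 3(1–2):1045–1056, 2010.

[6] J. Domingo-Ferrer and D. Sánchez. How to get actual privacy and utility from privacy models: The $k$-anonymity and differential privacy families. arXiv:2510.11299, 2025.

[7] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10(4):363–377, 1964.

[8] P. Samarati. Protecting respondents' identities in microdata release. *IEEE Transactions on Knowledge and Data Engineering* 13(6):1010–1027, 2001.

[9] P. Samarati and L. Sweeney. Generalizing data to provide anonymity when disclosing information. *PODS*, 1998.

[10] R. C.-W. Wong, A. W.-C. Fu, K. Wang and J. Pei. Anonymization-based attacks in privacy-preserving data publishing. *ACM Transactions on Database Systems* 34(2), 2009.

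## A Additional background on row order

Suppose that the attacker had to assign its output rows to the correct positions. We show that both of Cohen's theorems would then be false.

Let $M$ shuffle the rows at random, run a minimal anonymizer, and undo the shuffle. Conditioned on $\mathbf Y$ and the attacker's output $\mathbf Z$, the records within each class are exchangeable.

Suppose that $\mathbf Z$ strictly refines entry $(n,d)$ to a label $z$. By Claim 4.4, some record in the class of $n$ has attribute $d$ outside $z$. So $x_{n,d}\notin z$ with probability at least $1/N$, and the failure probability is not negligible.

Now suppose that $\mathbf Z$ strictly refines every entry, and consider its first column within one class. If those labels are all nested, then $\mathbf Z$ is wrong by Claim 4.4. Otherwise two of them are disjoint, and swapping the two corresponding records turns every success into a failure. So the success probability is at most $1/2$.

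## B Deferred Proofs

Both supplements use one further consequence of minimality.

**Claim B.1.** *Let $\mathbf Y$ be minimal for $\mathbf X$, and let $C$ be a class with generalized record $\mathbf y$ and $|C|\ge2k$. No label $z\subsetneq y_d$ contains attribute $d$ of $k$ records of $C$.*

*Proof.* Otherwise write $z$ in place of $y_d$ in exactly $k$ such rows. These rows are identical, and at least $k$ rows of $C$ are unchanged. The new table contradicts minimality. ∎

### B.1 Proof of Theorem 4.5

Call a class *mixed* if its records come from at least two cells. A label that meets two cells is a union of cells. Such a label contains one attribute of a record exactly when it contains all of them. By Claim 4.4, a mixed class therefore has generalized record $v^D$, where $v$ is a union of at least two cells. Every other class has all its entries inside one cell. So mixed classes can be recognized from $\mathbf Y$.

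**The attacker.** In each mixed class, let $v_0,v_1$ be the halves of $v$. Replace one row by $v_0^D$ and another by $v_1^D$.

**Analysis.** Each record of the class lies in $v_0^D$ or in $v_1^D$, and by Claim 4.4 both cases occur. So the output generalizes $\mathbf X$, and each changed row is refined in all $D$ attributes. A mixed class has fewer than $2k$ rows, since otherwise one half would hold $k$ of its records, contrary to Claim B.1.

Call a row a *repeat* if an earlier row chose the same cell. Given the earlier rows, this has probability at most $N/T\le2^{-8}$. By a union bound over sets of $\lceil N/4\rceil$ rows, there are $N/4$ or more repeats with probability at most $2^N2^{-8N/4}=2^{-N}$.

The number of rows that share a cell is at most twice the number of repeats. So, except with probability $2^{-N}$, more than $N/2$ rows are alone in their cells. Each of these lies in a mixed class. Hence there are more than $N/(4k)$ mixed classes, and more than $N/(2k)$ rows change. ∎

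### B.2 Proof of Theorem 5.1

**Data distribution.** Let $K=\lceil e^{D/(18k)}\rceil$. Since $D/k=\omega(\log N)$, the quantity $1/K$ is negligible. Let $R$ be the number of sets $S\subseteq[N]$ with $k\le|S|<2k$. Then $R\le N^{2k}$ for constant $k$, and $R=1$ for $k=N$. In both cases $R$ is polynomial in $N$.

Draw codewords $\mathbf c_1,\dots,\mathbf c_K\in\{0,1\}^D$ with independent bits, each equal to $1$ with probability $1/(2k)$. Independently draw uniform indices $i_1,\dots,i_N\in[K]$, and put $\mathbf x_n=\mathbf c_{i_n}$. Consider two conditions.

1. The codewords are distinct, and the indices are distinct.
2. For every $S\subseteq[N]$ with $k\le|S|<2k$ and every $j\notin\{i_n:n\in S\}$, some column $d$ has $c_{j,d}=1$ and $x_{n,d}=0$ for all $n\in S$.

Fix the indices, $S$ and $j$. Independently, each column meets the requirement in (2) with probability at least
$$\frac1{2k}\Bigl(1-\frac1{2k}\Bigr)^{2k-1}\ge\frac1{2ek}\ge\frac1{6k}.$$
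The same lower bound holds for the probability that two given codewords differ in a given column. Since $e^{-D/(6k)}\le8/K^3$, a union bound shows that (1) or (2) fails with probability at most
$$\varepsilon=\frac{N^2}K+(K^2+RK)\,e^{-D/(6k)}\le\frac{N^2+8+8R}{K}=\mathrm{negl}(N).$$

Fix a code for which the failure probability over the indices is at most $\varepsilon$. For large $N$ we have $\varepsilon<1$, so its codewords are distinct. Let $U$ be uniform on this code. Each codeword has probability $1/K$.

**The attacker.** Output every codeword that lies in some row of $\mathbf Y$.

**Analysis.** Assume (1) and (2), and fix a class $C$ with generalized record $\mathbf y$.

Suppose that $|C|\ge2k$. Choose $S\subset C$ of size $k$ and $n'\in C\setminus S$. By (1), condition (2) applies to $S$ and $j=i_{n'}$. It gives a column $d$ in which the records of $S$ are $0$ and $x_{n',d}=1$. Then $\{0\}\subsetneq y_d$, contrary to Claim B.1.

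Hence $k\le|C|<2k$, and (2) applies to $S=C$. For any codeword $\mathbf c_j$ that is not a record of $C$, it gives a column $d$ in which $c_{j,d}=1$ and all records of $C$ are $0$. By Claim 4.4, $y_d=\{0\}$, so $\mathbf c_j\notin\mathbf y$.

The codewords in $\mathbf y$ are therefore exactly the records of $C$. Taking the union over all classes, the attacker outputs exactly the $N$ distinct records of $\mathbf X$. ∎
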